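# A short proof of the quantum training bound for feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allcock, Hsieh, Kerenidis and Zhang showed that a quantum computer can train a noise-tolerant feedforward neural network in a time governed by the number of neurons rather than the number of edges. Their proof builds a quantum state for each row and column of each weight matrix, estimates its norm, and passes both to an inner product routine that tolerates inexact norms. We show that the weight states and their norms can be dispensed with. Every inner product needed in training is a known multiple of the overlap of two states that are prepared directly from memory, and one short loop estimates that overlap. The proof uses no phase estimation, and Hoeffding's inequality is the only result it quotes without proof. It recovers the original running time and removes one of its three data-dependent terms.

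## I. Introduction

Most of the work in training a neural network consists of inner products. With $E$ edges and $T$ mini-batches of size $M$, backpropagation takes time $O(TME)$. Allcock, Hsieh, Kerenidis and Zhang [1] proved that, if small errors in the inner products are tolerated, a quantum algorithm can replace $E$ by the number of neurons $N$. The price is a factor $\sqrt{TM}$, together with factors that depend on the accuracy and the data.

The difficulty is that there is no time to write the weights down. A row $w$ of a weight matrix is available only as a sum $w_1+\dots+w_K$ of $K=O(TM)$ past updates. The proof in [1] handles this in three stages:

1. It extracts the normalized state $|w\rangle$ by amplitude amplification.
2. It approximates $\|w\|$ by amplitude estimation [2].
3. It runs the first stage inside the inner product estimator of [3], which is a second use of amplitude estimation, and tracks the error caused by the inexact norm.

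The cost of the first stage is proportional to $1/\|w\|$, and the number of times it is called is proportional to $\|w\|$. This cancellation suggests that $w$ need never be normalized. In this work we concatenate the updates instead of adding them:

$$\langle w_1+\dots+w_K,\;y\rangle=\big\langle (w_1,\dots,w_K),\;(y,\dots,y)\big\rangle .$$

The two long vectors have exactly known norms, and their quantum states can be prepared in polylogarithmic time. The three stages thus reduce to estimating one overlap. The factor $\sqrt{TM}$ comes from $\|(y,\dots,y)\|=\sqrt K\|y\|$.

We know of no proof of the theorem other than the original, but our ingredients have clear precedents. The network model and the implicit storage of weights are those of [1]. The closest antecedent of our argument is the *classical* algorithm in the same paper, which builds on Tang [4] and samples from the history of updates without using $\|w\|$. Measuring our state $|\Phi\rangle$ below gives exactly its sampling distribution. That algorithm could be accelerated by quantum mean estimation [5, 6], a heavier tool than we need. Our two states follow the pattern of linear combinations of unitaries [7], and overlap tests have been used elsewhere to avoid postselection, for example in [8]. Quantum learning algorithms with implicitly represented weights also appear in [9–11]. Finally, refining an estimate by amplifying its residual is due to Grover [12] and to Abrams and Williams [13]; see [14] for a version with explicit bounds. We include a proof of the one refinement step we use.

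## II. Results

**Quantum Training:** [See Theorem 1] *An $(\epsilon,\gamma)$-feedforward neural network can be trained by a quantum algorithm that, beyond the $\tilde O(TMN)$ cost of recording the values at the neurons, takes time $\tilde O\big((TM)^{1.5}N\frac{\log(1/\gamma)}{\epsilon}(R_a+R_\delta)\big)$.*

The factors $R_a$ and $R_\delta$ are those of [1] and are recalled below. The bound in [1] has $R=R_a+R_\delta+R_W$ in their place, where $R_W\ge0$ pays for estimating weight norms.

Throughout, $\tilde O$ suppresses factors polylogarithmic in $TMN$. We take $0<\gamma\le\frac12$ and $0<\epsilon\le1$. For larger $\epsilon$, zero is an admissible estimate of every inner product.

### A. Robust feedforward neural networks

The network has layers of sizes $n_1,\dots,n_L$, with $N=\sum_l n_l$. Let $f$ be the activation function and $C$ the cost function. At iteration $t\in[T]$, layer $l\ge2$ has weights $W^{t,l}$ and biases $b^{t,l}$. We write $W_j$ for row $j$ of a matrix $W$, and $W^T_j$ for column $j$.

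For sample $m\in[M]$, the input is $a^{t,m,1}$. The forward pass computes, for $l=2,\dots,L$,

$$z^{t,m,l}_j=\langle W^{t,l}_j,a^{t,m,l-1}\rangle+b^{t,l}_j,\qquad a^{t,m,l}_j=f(z^{t,m,l}_j).\tag{1}$$

The backward pass starts from $\delta_j^{t,m,L}=f'(z_j^{t,m,L})\,\partial C/\partial a^L_j$ and computes, for $l=L-1,\dots,2$,

$$\delta^{t,m,l}_j=f'(z^{t,m,l}_j)\,\big\langle (W^{t,l+1})^T_j,\delta^{t,m,l+1}\big\rangle.\tag{2}$$

Gradient descent with step sizes $\eta^{t,l}$ gives $b^{t+1,l}=b^{t,l}-\frac{\eta^{t,l}}M\sum_m\delta^{t,m,l}$ and

$$W^{t,l}=-\sum_{\tau=0}^{t-1}\sum_{\mu=1}^M\frac{\eta^{\tau,l}}M\,\delta^{\tau,\mu,l}\,(a^{\tau,\mu,l-1})^T.\tag{3}$$

The terms with $\tau=0$ are chosen in advance and encode the low-rank initialization of [1]. Training outputs the final biases, and the final weights in the factored form (3).

In an **$(\epsilon,\gamma)$-feedforward network**, each inner product $v$ in (1) and (2) may be replaced by an estimate $s$ that, with probability at least $1-\gamma$, satisfies

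$$|s-v|\le\epsilon\max\{1,|v|\}.\tag{4}$$

All quantities from here on refer to the values produced in such a run.

### B. Quantum inner products without weight states

We use the computational model of [1]. Memory is a quantum random access memory (qRAM), which can be written classically and read in superposition in time $\tilde O(1)$. Arithmetic, rotations by computed angles, and evaluations of $f$, $f'$ and $\partial C/\partial a_j^L$ are treated as exact and take time $\tilde O(1)$.

**Stored vectors.** For a real vector $x$, let $|x\rangle=\sum_kx_k|k\rangle/\|x\|$, with the first basis state assigned to $x=0$. To *store* $x$ is to keep it in the binary tree of [15], described in Section IV A. Changing an entry, reading $\|x\|$ and preparing $|x\rangle$ then each take time $\tilde O(1)$. The vector to be prepared may be selected in superposition.

**The overlap identity.** Let $K$ be a power of two. Suppose that $X\in\mathbb R^K$ and $u_1,\dots,u_K,y\in\mathbb R^n$ are stored, where $Kn\le4TMN$. Put

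$$w=\sum_{i=1}^KX_i|u_i\rangle,\qquad v=\langle w,y\rangle,\qquad B=\sqrt K\,\|X\|\,\|y\|.\tag{5}$$

We wish to estimate $v$. The number $B$ is known exactly, and $B=0$ implies $v=0$. For $B>0$, consider the unit vectors

$$|\Phi\rangle=\frac1{\|X\|}\sum_iX_i|i\rangle|u_i\rangle,\qquad|\Psi\rangle=\frac1{\sqrt K}\sum_i|i\rangle|y\rangle .$$

Both can be prepared in time $\tilde O(1)$. For the first, prepare $|X\rangle$ and then prepare $|u_i\rangle$ controlled on $i$. For the second, apply Hadamard gates to the first register and prepare $|y\rangle$ in the other. Their overlap is

$$\langle\Phi|\Psi\rangle=\frac{\sum_iX_i\langle u_i|y\rangle}{\sqrt K\,\|X\|}=\frac vB.\tag{6}$$

**Estimating the overlap.** We use the following standard step [12, 13], proved in Section IV B.

**Lemma 1.** *Let $p$ be the overlap of two real states that are prepared by unitary circuits in time $\tilde O(1)$. Given an odd integer $q\ge1$, a number $r\in[-1,1]$ and $0<\beta\le\frac12$, one can compute $r'\in[-1,1]$ in time $\tilde O(q\log(1/\beta))$ with the following guarantee. If $|p-r|\le1/q$, then $|p-r'|\le1/(3q)$ with probability at least $1-\beta$.*

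The tolerance (4) depends on the unknown $v$. As is usual in approximate counting [2], we increase the precision geometrically until the estimate itself shows that we may stop.

---

**Subroutine 1 (Implicit inner product).**

**Inputs:** stored vectors $X,u_1,\dots,u_K,y$; accuracy $\epsilon$; failure probability $0<\beta\le\frac12$.

Set $r=0$. For $q=1,3,9,\dots$ do:

1. Put $s=Br$ and $h=B/q$. If $h\le\epsilon\max\{1,|s|-h\}$, return $s$.
2. If $q>Kn$, compute $v$ classically from (5) and return it.
3. Replace $r$ by the output of Lemma 1 for $|\Phi\rangle,|\Psi\rangle$, with failure probability $\beta/(Kn)$.

---

**Lemma 2.** *With probability at least $1-\beta$, Subroutine 1 returns an estimate satisfying (4) in time*

$$\tilde O\left(1+\frac{\sqrt K\,\log(1/\beta)}{\epsilon}\cdot\frac{\|X\|\,\|y\|}{\max\{1,|v|\}}\right).\tag{7}$$

*It always halts in time $\tilde O(Kn\log(1/\beta))$.*

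The proof is in Section IV C.

### C. Quantum training

Let $K$ be the least power of two with $K\ge(T+1)M$, so that $K\le4TM$. Identify the pairs $(\tau,\mu)$, for $0\le\tau\le T$ and $\mu\in[M]$, with distinct indices in $[K]$. Following [1], define vectors in $\mathbb R^K$ by

$$X^{[t,l,j]}_{\tau\mu}=-\frac{\eta^{\tau,l}}M\,\delta_j^{\tau,\mu,l}\,\|a^{\tau,\mu,l-1}\|,\qquad\tilde X^{[t,l,j]}_{\tau\mu}=-\frac{\eta^{\tau,l}}M\,a_j^{\tau,\mu,l-1}\,\|\delta^{\tau,\mu,l}\|$$

for $\tau<t$, with all other entries zero. Their Euclidean norms are the Frobenius norms used in [1]. By (3), every row and every column has the form (5):

$$W^{t,l}_j=\sum_{\tau,\mu}X^{[t,l,j]}_{\tau\mu}\,|a^{\tau,\mu,l-1}\rangle,\qquad(W^{t,l})^T_j=\sum_{\tau,\mu}\tilde X^{[t,l,j]}_{\tau\mu}\,|\delta^{\tau,\mu,l}\rangle.\tag{8}$$

The data-dependent factors are the averages

$$R_a=\frac1{TM(N-n_1)}\sum_{t,m}\sum_{l=2}^L\sum_{j=1}^{n_l}\frac{\|X^{[t,l,j]}\|\,\|a^{t,m,l-1}\|}{\max\{1,|\langle W^{t,l}_j,a^{t,m,l-1}\rangle|\}},$$

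$$R_\delta=\frac1{TM(N-n_L)}\sum_{t,m}\sum_{l=1}^{L-1}\sum_{j=1}^{n_l}\frac{\|\tilde X^{[t,l+1,j]}\|\,\|\delta^{t,m,l+1}\|}{\max\{1,|\langle(W^{t,l+1})^T_j,\delta^{t,m,l+1}\rangle|\}}.$$

---

**Subroutine 2 (Quantum training).**

**Inputs:** the mini-batches, step sizes, initial biases and $\tau=0$ terms of (3); parameters $\epsilon,\gamma$.

Store the initial biases, the $\tau=0$ vectors, and all $X^{[1,l,j]}$ and $\tilde X^{[1,l,j]}$. Initialize the remaining history to zero. For $t=1,\dots,T$ do:

1. For each $m\in[M]$, carry out (1) and (2) layer by layer, storing each vector as it is computed. Obtain every inner product from Subroutine 1, using (8) and $\beta=\gamma/(4TMN)$.
2. Update the biases. Write the $M$ entries with $\tau=t$ into each stored $X$ and $\tilde X$.

---

**Theorem 1.** *Subroutine 2 trains an $(\epsilon,\gamma)$-feedforward neural network. With probability at least $1-\gamma$, all of its estimates satisfy (4) simultaneously and its running time is*

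$$\tilde O\left(TMN+(TM)^{1.5}N\,\frac{\log(1/\gamma)}\epsilon\,(R_a+R_\delta)\right).\tag{9}$$

*Its expected running time is bounded by the expectation of (9).*

*Proof.* Outside Subroutine 1, the algorithm computes and writes $O(TMN)$ numbers, each in time $\tilde O(1)$.

There are at most $2TMN$ calls to Subroutine 1, and the vectors each call needs are already stored when it is made. Conditioned on the preceding computation, each call satisfies (4) and (7) except with probability $\beta$. By a union bound, all calls do so with probability at least $1-\gamma$. The last fraction in (7), summed over all calls, is at most $TMN(R_a+R_\delta)$ by definition. Since $\sqrt K\le2\sqrt{TM}$ and $\log(1/\beta)=\tilde O(\log(1/\gamma))$, summing (7) gives (9).

Finally, the failure event adds at most $\beta\cdot\tilde O(Kn\log(1/\beta))$ to the conditional expected cost of a call. This is $\tilde O(1)$, because $\beta Kn\le\gamma$ and $\gamma\log(1/\gamma)\le1$. The claim about the expectation follows. ∎

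## III. Discussion

**Relation to the original statement.** Since $R_a+R_\delta\le R$, Theorem 1 gives the quantum training theorem of [1], with the same memory model, initialization, error tolerance and representation of the trained weights. Only the procedure for producing the estimates has changed. In both papers the factors $R_a$ and $R_\delta$ are evaluated along the run, so the bound is a random quantity.

The term $TMN$ is left implicit in [1]. The algorithm there also writes $N$ activations for each of $TM$ samples, so any bound on its running time must cover this term. It is absorbed by the stated bound of [1] whenever $R\ge\epsilon/\sqrt{TM}$.

**What has been removed.** Identity (6) replaces the construction of the weight states, the estimation of their norms, and the analysis of inner products under inexact norms. What remains is the estimation of a single overlap, a task that the original proof also requires and imports from [2, 3]. A reader willing to quote amplitude estimation may skip Section IV B. The stopping rule also supplies a detail left implicit in [1], where the precision is set in terms of the inner product being estimated.

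The term $R_W$ consists of ratios $\|X\|/\|w\|$, which blow up when the updates to a row or column nearly cancel. Our argument never divides by $\|w\|$, and it applies unchanged when $w=0$.

**Quantum evaluation.** Weight norms are not needed after training either. A new input is evaluated by one more forward pass, using (8) with $t=T+1$.

## IV. Methods

### A. Preparing stored vectors

We recall the construction of [15]. Pad $x$ with zeros so that its length is a power of two, and place its entries at the leaves of a binary tree. At the node with binary address $\sigma$, keep the sum $S_\sigma$ of the squares of the entries below it. The root holds $\|x\|^2$, and changing an entry affects only one path.

To prepare $|x\rangle$, process the qubits in order. Conditioned on the earlier qubits holding $\sigma$, look up the sums, rotate the next qubit from $|0\rangle$ to

$$\sqrt{S_{\sigma0}/S_\sigma}\;|0\rangle+\sqrt{S_{\sigma1}/S_\sigma}\;|1\rangle,$$

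and undo the lookup. Do nothing if $S_\sigma=0$. The amplitude of leaf $k$ telescopes to $|x_k|/\|x\|$, and a last lookup supplies the sign.

The circuit has logarithmically many steps and can be controlled or inverted. Since the lookups are coherent, the address of the tree may itself be in superposition.

### B. Refining an overlap: proof of Lemma 1

Call the two states $|\Phi\rangle$ and $|\Psi\rangle$. One extra qubit lets us subtract the current estimate. The states

$$|\phi\rangle=\frac{|0\rangle|\Phi\rangle+|1\rangle|0\rangle}{\sqrt2},\qquad|\psi\rangle=\frac{|0\rangle|\Psi\rangle+|1\rangle\big(-r|0\rangle+\sqrt{1-r^2}\,|1\rangle\big)}{\sqrt2}$$

have overlap $(p-r)/2$, which we write as $\sin\theta$ with $|\theta|\le\pi/2$. Each can be prepared in time $\tilde O(1)$. We can reflect about either in the same time, by conjugating the reflection about the all-zero state with its preparation circuit.

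In a real plane containing both states, write $e_\alpha=\sin\alpha\,|\phi\rangle+\cos\alpha\,|\phi^\perp\rangle$, with $|\phi^\perp\rangle$ chosen so that $|\psi\rangle=e_\theta$. The Grover operator

$$G=(2|\psi\rangle\langle\psi|-I)(I-2|\phi\rangle\langle\phi|)$$

acts by $e_\alpha\mapsto e_{-\alpha}\mapsto e_{\alpha+2\theta}$. Hence $G^{(q-1)/2}|\psi\rangle=e_{q\theta}$.

Prepare $(|0\rangle|\phi\rangle+|1\rangle e_{q\theta})/\sqrt2$ and measure the first qubit in the basis $|\pm\rangle$. This takes time $\tilde O(q)$ and gives a random sign with mean $\langle\phi|e_{q\theta}\rangle=\sin q\theta$. Let $Z$ be the average of $\nu=\lceil288\ln(2/\beta)\rceil$ independent such signs. Output the point $r'$ of $[-1,1]$ nearest to $r+2Z/q$.

Hoeffding's inequality [16] states that an average of $\nu$ independent signs differs from its mean by more than $\lambda$ with probability at most $2e^{-\nu\lambda^2/2}$. So $|Z-\sin q\theta|\le\frac1{12}$ with probability at least $1-\beta$.

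Now suppose $|p-r|\le1/q$. Then $|q\theta|\le\frac\pi2\,q\,|\sin\theta|\le\frac\pi4$. For $\theta\ge0$, both $\sin q\theta$ and $q\sin\theta$ lie in $[\,q\theta-(q\theta)^3/6,\;q\theta\,]$, and the case $\theta<0$ is symmetric. They therefore differ by at most $(\pi/4)^3/6<\frac1{12}$.

Combining the two bounds gives $|Z-q(p-r)/2|\le\frac16$, that is, $|r+2Z/q-p|\le1/(3q)$. Since $p\in[-1,1]$, passing to $r'$ does not increase the error. ∎

### C. Implicit inner product running time: proof of Lemma 2

If $B=0$, the subroutine returns the correct value $0$ at once, so assume $B>0$. A round that returns at step 1 takes time $\tilde O(1)$. Any other round takes time $\tilde O(q\log(1/\beta))$. This includes the classical computation in step 2, which takes time $\tilde O(Kn)$ and occurs only when $q>Kn$. The values of $q$ grow geometrically and never exceed $3Kn$, which gives the worst-case bound.

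Step 3 runs at most $Kn$ times, and $|v/B-r|\le1/q$ holds initially by (6). By Lemma 1 and a union bound, with probability at least $1-\beta$ we have

$$|v-s|\le h\quad\text{in every round.}$$

Assume this from now on.

*Accuracy.* We have $|s|-h\le|v|$, so an estimate returned in step 1 satisfies (4). A value returned in step 2 is exact.

*Time.* The test in step 1 succeeds whenever $h\le\frac\epsilon3\max\{1,|v|\}$. Indeed, if $|v|\le1$ then $h\le\epsilon$. If $|v|>1$ then

$$|s|-h\ge|v|-2h\ge|v|/3\ge h/\epsilon.$$

Every round that goes beyond step 1 therefore has

$$q=\frac Bh<\frac{3B}{\epsilon\max\{1,|v|\}}.$$

Summing the geometric series of costs and substituting $B=\sqrt K\|X\|\|y\|$ gives (7). ∎
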